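# Near-Optimal Two-Round Subset Selection with Non-Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ items that maximize a monotone function when the items are split arbitrarily among $m$ machines. The DPOSS algorithm of Qian, Li, Feng and Tang solves this problem in two rounds, within a factor $O(\min\{m/(\alpha\gamma),\,k/\gamma^2\})$ of the optimum. Here $\alpha\le\gamma$ are the two submodularity ratios, which we take over all subsets. Let $\mu=\min\{m,k\}$ and

$$R=\min\left\{\frac1\alpha+\sqrt{\frac{\mu}{\alpha\gamma}},\ \ \frac{\sqrt\mu+(1-\gamma)k}{\gamma}\right\}.$$

We add a greedy sweep to DPOSS and prove that the resulting algorithm is within a factor $O(R\log(2+\mu))$ of the optimum. The factor is $O(R)$ when $\gamma$ is bounded away from 1 or $\alpha/\gamma$ is bounded away from 0. Conversely, for all $m,k\ge2$, every two-round algorithm loses a factor $\Omega(R)$ if its machines evaluate only their own items and forward a number of items independent of the size of the ground set. The best two-round guarantee is thus determined in all four parameters, up to at most a logarithmic factor.

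## 1 Introduction

Many learning tasks ask for $k$ items that maximize a monotone set function $f$. In some of them, such as maximum coverage, $f$ is submodular. In others, such as sparse regression, it is only approximately so. The distance from submodularity is commonly measured by two ratios $\alpha\le\gamma$, defined in Section 2. On one machine, both the greedy algorithm [Das and Kempe, 2011] and the Pareto optimization algorithm POSS [Qian *et al.*, 2015] obtain a fraction $1-e^{-\gamma}$ of the optimal value $OPT$.

For data that is split arbitrarily among $m$ machines, Qian *et al.* [2018] introduced the two-round algorithm DPOSS. We call the ratio of $OPT$ to the expected value of the output the *loss*. Their main theorem bounds the loss by

$$\frac{\min\{m/\alpha,\ k/\gamma\}}{1-e^{-\gamma}}. \tag{1}$$

The submodular case is better understood. Barbosa *et al.* [2015] bounded the loss of the distributed greedy algorithm GreeDi [Mirzasoleiman *et al.*, 2016] by $O(\min\{\sqrt k,m\})$. Indyk *et al.* [2014] proved a lower bound of $\tilde\Omega(\sqrt k)$ for core-sets, and Mirzasoleiman *et al.* [2016] report $\sqrt{\min\{m,k\}}$ as the tight order. We do not claim this case as new.

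Less is known without submodularity. Khanna *et al.* [2017] obtain a guarantee independent of $m$ and $k$, but they need a random partition and a bound on a third ratio. Jagalur-Mohan and Marzouk [2021] extend the analysis of GreeDi to batch selection and non-submodular functions. Elenberg *et al.* [2017] rule out a constant factor for $\gamma=1/2$ in the related model of worst-case streams. To our knowledge, the optimal two-round loss on arbitrary partitions was not known in terms of $\alpha$ and $\gamma$.

In this paper, we show that this loss is the quantity $R$ of the abstract, up to a factor $O(\min\{\ln(2+\mu),1/(1-\gamma)\})$. The result holds for $m,k\ge 2$, in the model of Section 2, with ratios taken over all subsets. The upper bound improves (1) in two ways.

- The term $m/(\alpha\gamma)$ is replaced by at most its square root, plus $1/\alpha$.
- There is a bound that does not involve $\alpha$ and is sublinear in $k$ when $\gamma$ is close to 1 and $\alpha=0$, where (1) is always at least $k$. It rests on two structural lemmas for functions with $\gamma$ near 1.

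The table lists some cases in which our upper and lower bounds agree up to constants.

| Case | Order of (1) | Optimal loss |
|---|---|---|
| $\alpha=\gamma$ | $\mu/\gamma^2$ | $\Theta(\sqrt\mu/\gamma)$ |
| $\gamma=1/2$ | $\min\{k,\ m/\alpha\}$ | $\Theta(\min\{k,\ 1/\alpha+\sqrt{\mu/\alpha}\})$ |
| $\alpha=0$, $\gamma\le1/2$ | $k/\gamma^2$ | $\Theta(k/\gamma)$ |
| $\alpha=0$, $\gamma\ge1/2$, $m$ fixed | $k$ | $\Theta(1+(1-\gamma)k)$ |

Sections 2 and 3 describe the problem and the earlier algorithms. Section 4 gives the new algorithm and its analysis, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Subset Selection

Let $V$ be a set of $n$ items, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. We write $f(X\mid L)=f(L\cup X)-f(L)$ and identify an item $v$ with $\{v\}$. The task is to maximize $f(S)$ subject to $|S|\le k$.

**Definition 1 (Submodularity Ratios).** *For $0\le\alpha\le\gamma\le1$ with $\gamma>0$, the class $\mathcal F(\alpha,\gamma)$ consists of the functions $f$ as above that satisfy*

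$$\sum_{v\in X}f(v\mid L)\ge\gamma\, f(X\mid L)\qquad\text{for all }L,X\subseteq V, \tag{2}$$

$$f(v\mid L)\ge\alpha\, f(v\mid L')\qquad\text{for all }L\subseteq L'\subseteq V,\ v\in V. \tag{3}$$

Condition (2) is due to Das and Kempe [2011], and (3) is the $\alpha$-ratio used by Qian *et al.* [2018]. By telescoping, (3) implies (2) with $\gamma=\alpha$, so $\alpha\le\gamma$ is no restriction. If $\gamma=1$, then $f$ is submodular. The case $\alpha=0$ means that only (2) is assumed, and we read $1/0$ as $\infty$.

**Definition 2 (Two-Round Algorithm).** *The ground set is given as an arbitrary partition $V_1,\dots,V_m$. Machine $i$ evaluates $f$ on subsets of $V_i$. It forwards at most $K$ of its items, with any side information, to a coordinator. The coordinator evaluates $f$ on sets of forwarded items and outputs at most $k$ of these items. The bound $K$ may depend on $m,k,\alpha,\gamma$, but not on $n$. Running time is unrestricted, and random bits may be shared.*

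Throughout, $\mu=\min\{m,k\}$.

## 3 The POSS and DPOSS Algorithms

POSS keeps an archive of subsets that are mutually non-dominated with respect to large value and small size. The archive initially holds only $\emptyset$. Each of $T$ iterations mutates a random archived set and updates the archive. We use no other property of POSS.

DPOSS runs POSS on every $V_i$ and forwards the best feasible set from each archive. It then runs POSS on the union of these sets and returns the best set found. The proof of (1) uses only the first round. In that proof, (2) is needed only for $|L|<k$ and $|X|\le k$.

Forwarding only the best set is a real limitation. Even for submodular $f$, an algorithm that forwards an exact optimum of each $V_i$ can lose a factor $\mu$ [Mirzasoleiman *et al.*, 2016, Theorem 3]. We therefore also forward small sets on which all local marginal gains are small.

## 4 The DPOSS-S Algorithm

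Algorithm 1 follows POSS with one greedy sweep over the subset sizes. Algorithm 2, which we call DPOSS-S, uses it in both rounds.

> **Algorithm 1: Sweep**$(X)$
>
> 1. Run POSS on $X$ for any number $T\ge0$ of iterations. Let $G_0=\emptyset$.
> 2. For $j=0,\dots,k-1$: compute $\delta_j=\max_{v\in X}f(v\mid G_j)$ and a maximizer $v_j$. Let $G_{j+1}=G_j\cup v_j$, unless an archived set of size at most $j+1$ has a larger value. In that case, let $G_{j+1}$ be the best such set.
> 3. For each integer $r\ge0$, let $C_r$ be a set $G_j$ with the smallest $\delta_j$ among $0\le j<k/2^r$. (So $C_r=\emptyset$ once $2^r\ge k$.)
> 4. Return the solution $G_k$ and the summary $G_k\cup\bigcup_rC_r$.

> **Algorithm 2: DPOSS-S**
>
> 1. Each machine $i$ runs Sweep$(V_i)$ and forwards its solution and its summary $U_i$.
> 2. The coordinator runs Sweep$(U)$, where $U=\bigcup_iU_i$.
> 3. Return the best of the $m+1$ solutions.

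A summary has fewer than $3k$ items, and a sweep adds $k|X|$ evaluations to those of POSS. The algorithm needs neither $\alpha$ nor $\gamma$. Its guarantee comes from the sweep and holds for every outcome of POSS. For $T=0$ the algorithm is GreeDi, so Theorem 1 below also holds for GreeDi. We do not claim it for unmodified DPOSS.

Let $A$ denote the value of the output. The analysis needs three lemmas. The first records what the two rounds achieve. Playing its two parts against each other follows the submodular analysis of Barbosa *et al.* [2015].

**Lemma 1.** *Let $f$ satisfy (2).*

*(a) For each machine $i$ and each real $\tau\in(0,k]$, there is a set $S_i\subseteq U_i$ with $|S_i|<2\tau$ and $f(v\mid S_i)\le A/\tau$ for all $v\in V_i$. If $k/\tau$ is a power of two, then $|S_i|<\tau$.*

*(b) Every $S\subseteq U$ satisfies $f(S)\le A\,(1+|S|/(\gamma k))$.*

*Proof.* In every sweep, $0\le\delta_j\le f(G_{j+1})-f(G_j)$. Hence $f(G_j)\le A$ for all $j$, and $\sum_j\delta_j\le A$. The set $C_r$ is chosen among at least $k/2^r$ indices. Thus $|C_r|<k/2^r$ and $f(v\mid C_r)\le 2^rA/k$ for all $v\in X$.

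For (a), take $S_i=C_r$ on machine $i$, where $\tau\le k/2^r<2\tau$. For (b), apply (2) to the coordinator's set $C_0$:

$$f(S)\le f(C_0)+\frac1\gamma\sum_{v\in S}f(v\mid C_0)\le A+\frac{|S|A}{\gamma k}.\qquad\square$$

Without (3), a gain that is small on one machine can become large when items from other machines are added. The next lemma limits this effect. Applying (2) once for each added item would cost a factor exponential in their number. We instead group the items by geometric thresholds on their gains, a device familiar from threshold greedy algorithms [Badanidiyuru and Vondrák, 2014].

**Lemma 2.** *Let $f$ satisfy (2) with $\gamma=1/(1+\epsilon)$, where $0<\epsilon\le1$. Let $L\subseteq L'$ and $d=|L'\setminus L|$. Suppose that $\Lambda\ge\max\{1,\ln(1+\epsilon d)\}$ and $\epsilon\Lambda\le1$. Then every item $v$ satisfies*

$$f(v\mid L')\le15\big(f(v\mid L)+9\epsilon\Lambda\, f(L'\mid L)\big).$$

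*Proof.* We may assume $v\notin L'$. Let $F=f(L'\mid L)$. If $F=0$, then (2) applied to $L$ and $(L'\setminus L)\cup v$ gives $f(v\mid L')\le(1+\epsilon)f(v\mid L)$. So assume $F>0$.

Order $L'\setminus L$ greedily as $u_1,\dots,u_d$. That is, with $L_j=L\cup\{u_1,\dots,u_j\}$,

$$\Delta_j:=f(u_j\mid L_{j-1})=\max_{u\in L'}f(u\mid L_{j-1}).$$

The $\Delta_j$ sum to $F$, but need not decrease. For $i<j$, condition (2) applied to $L_i$ and $\{u_{i+1},\dots,u_j,v\}$ gives

$$f(v\mid L_j)+\sum_{l=i+1}^j\Delta_l\le(1+\epsilon)\big(f(v\mid L_i)+(j-i)\Delta_{i+1}\big). \tag{4}$$

Put $\zeta=F/d$ and $\delta=e^{\epsilon\Lambda}-1\le2\epsilon\Lambda$. Cut the sequence into segments from left to right. A segment starting at $u_{i+1}$ is of the *first kind* if $\Delta_{i+1}>\epsilon F$, and then it consists of this item alone. Otherwise it is of the *second kind*, and it is the longest run whose indices $l$ all satisfy

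$$\Delta_{i+1}+\zeta\le(1+\delta)(\Delta_l+\zeta). \tag{5}$$

Segments of the first kind satisfy (5) trivially, and there are fewer than $1/\epsilon$ of them.

After a segment of the second kind, the value of $\Delta+\zeta$ at the start of the next segment is smaller by a factor exceeding $1+\delta$. So the next segment is also of the second kind. These starting values lie in $[\zeta,\ \epsilon F+\zeta]$, and the ratio of the endpoints is $1+\epsilon d\le e^\Lambda$. Hence there are at most $1+1/\epsilon$ segments of the second kind.

For a segment $u_{i+1},\dots,u_j$, inequalities (4) and (5) give

$$f(v\mid L_j)\le(1+\epsilon)f(v\mid L_i)+\sum_{l=i+1}^j\big(\epsilon\Delta_l+2\delta(\Delta_l+\zeta)\big).$$

Over all segments, the additive terms sum to $\epsilon F+4\delta F\le9\epsilon\Lambda F$. The multiplicative factors have product at most $(1+\epsilon)^{1+2/\epsilon}\le2e^2<15$. $\square$

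For a submodular function, a random fraction $p$ of the blocks of a set retains a fraction $p$ of its value. The next lemma gives the same conclusion under (2), up to a constant, provided the blocks are small. The idea is to insert the items of each block at staggered times, so that a short time window contains at most one item of each block.

**Lemma 3.** *Let $f$ satisfy (2) with $\gamma=1/(1+\epsilon)$, where $0<\epsilon\le1$. Partition a set $O$ into blocks of size at most $s$. Let $Z$ be the union of the blocks that are kept when each is kept independently with probability $p\in(0,1]$. If $s=1$ or $8s\epsilon\le p$, then $\mathbb E[f(Z)]\ge p\,f(O)/10$.*

*Proof.* Let $\eta=p/(2s)$. Give each block an independent uniform start time $\theta\in[0,1]$, and let its items arrive in a fixed order at times $\theta,\theta+\eta,\theta+2\eta,\dots$. Let $Y(x)$ be the set of items that have arrived by time $x$, and let $\Phi(x)=\mathbb E[f(Y(x))]$.

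The function $\Phi$ is nondecreasing, with $\Phi(0)=0$ and $\Phi(x)=f(O)$ for $x\ge1+s\eta$. The set $Y(p)$ lies in the union of the blocks with $\theta\le p$, so $\Phi(p)\le\mathbb E[f(Z)]$. It suffices to bound $\Phi(p)$ from below.

For an item $v$, let $B_v$ be its block and let $D_v$ be the set of its predecessors in that block. The arrival time of $v$ is uniform on $J_v=[\,|D_v|\eta,\ 1+|D_v|\eta\,]$ and is independent of the other blocks. Arrival times are almost surely distinct. Summing the gains of the items as they arrive shows that $\Phi(x)=\int_0^x\phi$, where

$$\phi(x)=\sum_{v:\,x\in J_v}\mathbb E\big[f\big(v\mid (Y(x)\setminus B_v)\cup D_v\big)\big].$$

Suppose first that $s=1$. For $x\in[0,1]$, condition (2) gives

$$\phi(x)\ge\sum_{v\in O}\mathbb E[f(v\mid Y(x))]\ge\tfrac12\big(f(O)-\Phi(x)\big).$$

Integrating over $[0,p]$ yields $\Phi(p)\ge\frac p2(f(O)-\Phi(p))$, so $\Phi(p)\ge pf(O)/3$.

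Now suppose that $8s\epsilon\le p$, that is, $\epsilon\le\eta/4$. Fix $x\ge s\eta$. An item $v$ arrives in $(x,x+\eta]$ with probability at most $\eta$, and this event is independent of the other blocks. When it occurs, $x\in J_v$ and $Y(x)\cap B_v=D_v$. Applying (2) to $Y(x)$ and $Y(x+\eta)\setminus Y(x)$ and taking expectations, we get

$$\Phi(x+\eta)-\Phi(x)\le(1+\epsilon)\,\eta\,\phi(x). \tag{6}$$

Define the absolutely continuous function

$$\Psi(x)=\frac1\eta\int_0^\eta\big(\Phi(x+u)-\Phi(x)\big)\,du.$$

By (6), for almost all $x\ge s\eta$,

$$\Psi'(x)=\frac{\Phi(x+\eta)-\Phi(x)}{\eta}-\phi(x)\le\epsilon\,\phi(x).$$

Since $2s\eta=p$, some $a\in\{s\eta,(s+1)\eta,\dots,(2s-1)\eta\}$ satisfies $\Phi(a+\eta)-\Phi(a)\le\Phi(p)/s$. Therefore, for all $x\ge a$,

$$\Psi(x)\le\Psi(a)+\epsilon f(O)\le\Phi(p)/s+\eta f(O)/4.$$

On the other hand, for $0\le u\le\eta$,

$$\int_a^{a+1}\big(\Phi(x+u)-\Phi(x)\big)\,dx=\int_{a+1}^{a+1+u}\Phi-\int_a^{a+u}\Phi\ \ge\ u\,\big(f(O)-\Phi(p)\big).$$

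Thus $\int_a^{a+1}\Psi\ge\frac\eta2(f(O)-\Phi(p))$. Comparing the two estimates gives $f(O)\le(2+8/p)\,\Phi(p)\le10\,\Phi(p)/p$. $\square$

**Theorem 1.** *There is an absolute constant $c_1$ such that, for every $f\in\mathcal F(\alpha,\gamma)$, every partition and every outcome of the POSS runs, DPOSS-S returns at most $k$ items whose value $A$ satisfies*

$$OPT\le A\cdot\min\left\{\frac k\gamma,\ \ 1+\frac1\alpha+\frac3{\sqrt2}\sqrt{\frac\mu{\alpha\gamma}},\ \ c_1\,\frac{\sqrt\mu+(1-\gamma)\,k\ln(2+\mu)}{\gamma}\right\}.$$

*Proof.* Let $O$ be an optimal set. At most $\mu$ machines hold items of $O$.

*The first bound.* Every item has value at most $A$. So (2) with $L=\emptyset$ gives $OPT\le kA/\gamma$.

*The second bound.* Assume $\alpha>0$, and let $x\ge1$ be a power of two. Take the sets $S_i$ of Lemma 1(a) with $\tau=k/x$, and let $S$ be their union over the machines that meet $O$. Lemma 1(b) gives $f(S)\le A(1+\mu/(\gamma x))$. Add the items of $O$ to $S$ one at a time. By (3), an item $v\in V_i$ gains at most $f(v\mid S_i)/\alpha\le Ax/(\alpha k)$. Hence

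$$OPT\le A\left(1+\frac\mu{\gamma x}+\frac x\alpha\right).$$

With $x^*=\sqrt{\alpha\mu/\gamma}$, the last two terms sum to $\sqrt{\mu/(\alpha\gamma)}\,(x^*/x+x/x^*)$. If $x^*\ge1$, choose $x$ within a factor $\sqrt2$ of $x^*$, so that $x^*/x+x/x^*\le3/\sqrt2$. If $x^*<1$, choose $x=1$, so that the two terms sum to at most $\sqrt{\mu/(\alpha\gamma)}+1/\alpha$.

*The third bound.* For $\gamma<1/2$ it follows from the first bound. For $\gamma=1$ it follows from the second, since (3) then holds with $\alpha=1$. In the remaining cases, put

$$\epsilon=1/\gamma-1\in(0,1],\qquad\Lambda=\ln(2+\mu)>1,\qquad Q=\sqrt\mu+16\,\epsilon k\Lambda.$$

We show that $OPT\le4300\,QA$, which proves the claim. If $Q\ge k$, the first bound suffices. So let $Q<k$ and $\tau=k/Q$. Then $1<\tau\le k$ and $\epsilon\Lambda\tau\le1/16$.

Let $s=\lceil k/Q^2\rceil$. Cut each set $O\cap V_i$ into blocks of size $s$ and at most one smaller block. There are at most $k/s+\mu\le2Q^2$ blocks. Keep each independently with probability $p=1/Q$. Let $b$ be the number of blocks kept, and let $Z$ be their union. If $s\ge2$, then $s\le2k/Q^2$, and so $8s\epsilon\le16\epsilon k/Q^2\le p$. Lemma 3 therefore applies and gives

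$$\mathbb E[f(Z)]\ge OPT/(10Q). \tag{7}$$

We now bound $f(Z)$ from above. Take the sets $S_i$ of Lemma 1(a) for this $\tau$, and let $S$ be their union over the machines that meet $Z$. Then $|S|\le2\tau\min\{b,\mu\}$. As $\gamma\ge1/2$, Lemma 1(b) gives $f(S)\le A(1+4b/Q)$.

Also $\epsilon|S|\le\mu/8$ and $\epsilon\Lambda\le1$, so Lemma 2 applies with $L=S_i$ and $L'=S$. For $v\in Z\cap V_i$ it yields

$$f(v\mid S)\le15\big(A/\tau+9\epsilon\Lambda f(S)\big)\le15\,(A+f(S))/\tau.$$

By (2),

$$f(Z)\le f(S)+2\sum_{v\in Z}f(v\mid S)\le A\left(2+\frac{4b}Q\right)\left(1+\frac{30|Z|}\tau\right).$$

We have $\mathbb E[b]\le2Q$ and $\mathbb E[|Z|]\le\tau$. By independence of the blocks,

$$\mathbb E[b\cdot|Z|]\le(\mathbb E[b]+1)\,\mathbb E[|Z|]\le3Q\tau.$$

Hence $\mathbb E[f(Z)]\le(2+8+60+360)A=430A$, and (7) completes the proof. $\square$

We have not optimized $c_1$. DPOSS-S also keeps the guarantee (1) in its original form, with the size-restricted ratios. Indeed, each step of a sweep gains at least as much as a greedy step from $G_j$. The usual greedy recursion therefore bounds $f(G_k)$ in terms of the optimum of $V_i$, and Lemma 1 of Qian *et al.* [2018] then gives (1).

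## 5 Lower Bounds

We now show that no two-round algorithm does substantially better. As in the lower bounds of Indyk *et al.* [2014], Elenberg *et al.* [2017] and Assadi and Khanna [2018], the valuable items are hidden among items that look the same locally. Throughout this section, $m,k\ge2$.

**Definition 3 (Hidden Instance).** *Each machine holds $N$ items, where $N$ can be arbitrarily large. Certain machines $i$ have a hidden subset $O_i$ of a prescribed size, and the union $O$ of these subsets has at most $k$ items. A hidden instance with gap $\ell$ assigns a function $f$ to every choice of the hidden subsets, so that:*

*(H1) the restriction of $f$ to the subsets of each $V_i$ does not depend on the choice;*

*(H2) for some $A_0>0$, we have $f(O)\ge\ell A_0$, and $f(S)\le A_0$ whenever $|S|\le k$ and $S\cap O=\emptyset$.*

Choose the hidden subsets uniformly at random. By (H1), the forwarded items are independent of this choice, so they meet $O$ with probability at most $kK/N$. If they do not meet $O$, the output has value at most $OPT/\ell$. Hence, for some fixed choice, the expected value of the output is at most $(1/\ell+kK/N)\,OPT$. Letting $N\to\infty$ shows that every two-round algorithm has worst-case loss at least $\ell$.

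The first lemma converts a decrease in both ratios into a larger gap.

**Lemma 4.** *Suppose that $\mathcal F(\alpha_0,\gamma_0)$ contains a hidden instance with gap $\ell$. Let $\sigma\le1$ satisfy $\sigma\alpha_0\ge\alpha$ and $\sigma\gamma_0\ge\gamma$. Then $\mathcal F(\alpha,\gamma)$ contains a hidden instance with gap $\ell/(6\sigma)$.*

*Proof.* If $\ell\ge2$, compose the functions with $\varphi(x)=\sigma x+(1-\sigma)\max\{x-A_0,0\}$. Every increment is multiplied by a factor in $[\sigma,1]$, so the new functions lie in $\mathcal F(\alpha,\gamma)$. Property (H1) is preserved. Moreover, $\varphi(A_0)=\sigma A_0$ and $\varphi(\ell A_0)\ge(\ell-1)A_0\ge\ell A_0/2$. The new gap is at least $\ell/(2\sigma)$.

If $\ell<2$, hide $\lfloor k/2\rfloor$ items on each of two machines, and use

$$f(S)=|S|+(1/\gamma-1)\min\{|S\cap O_1|,\ |S\cap O_2|\}.$$

The gain of every new item lies in $[1,1/\gamma]$, so $f\in\mathcal F(\gamma,\gamma)$. On each machine, $f(S)=|S|$. With $A_0=k$, the gap is at least $1/(3\gamma)$. This exceeds $\ell/(6\sigma)$ because $\sigma\ge\gamma$. $\square$

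The remaining instances are built from one coverage function. Like the submodular examples cited above, it has a shared part and private parts. Form two teams of $\nu=\lfloor\mu/2\rfloor$ machines each, and hide $s=\lfloor k/(2\nu)\rfloor$ items on every team machine. Then $\nu s\ge k/4$ and $1\le s\le2k/\mu$. Items on other machines will contribute nothing.

Fix a real $t\ge s$ with $t>1$, and let $q=1-1/t$. Let $W$ contain each item independently with probability $1/t$. For team $j\in\{1,2\}$, let $V^{(j)}$ be the set of its items, and define

$$H_j(S)=t\,q^s\,\Pr\big[W\text{ meets }(S\cap V^{(j)})\setminus O\big],$$

$$P_j(S)=t\sum_{i\in\text{team }j}\Pr\big[W\text{ meets }S\cap V_i\text{ and }W\text{ meets }O_i\big].$$

These are weighted coverage functions, so they are monotone and submodular. So is $g=H_1+P_1+H_2+P_2$.

**Lemma 5.** *(a) If $S\subseteq V_i$ and machine $i$ is in team $j$, then $H_j(S)+P_j(S)=t(1-q^{|S|})$. All marginal gains of $g$ are at most 1.*

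*(b) $P_1(O)=P_2(O)\ge k/7$.*

*(c) If $|S|\le k$ and $S\cap O=\emptyset$, then $P_1(S)+P_2(S)\le ks/t$ and $g(S)\le\min\{k,\ 2t+ks/t\}$.*

*Proof.* (a) Since $q^s=\Pr[W\cap O_i=\emptyset]$, independence shows that $H_j(S)$ is $t$ times the probability that $W$ meets $S$ and misses $O_i$. Adding $P_j(S)$ gives $t\Pr[W\text{ meets }S]$. In particular, single items have value at most 1, and submodularity bounds all gains.

(b) We have $P_j(O)=\nu t(1-q^s)\ge\nu t(1-e^{-s/t})\ge(1-1/e)\,\nu s\ge k/7$, where we used $s\le t$.

(c) An item $v\notin O$ has $P_1(v)+P_2(v)\le1-q^s\le s/t$. Also $H_j\le t$ and $g(S)\le|S|$. $\square$

Taking $t=\sqrt{ks}$ makes $g$ a hidden instance in $\mathcal F(1,1)$. It has $A_0=3\sqrt{ks}\le3k\sqrt{2/\mu}$ and $g(O)\ge2k/7$, so its gap is at least $\sqrt\mu/15$.

To enlarge the gap, we suppress the value of the shared parts $H_j$ while keeping that of the private parts $P_j$. This must be done in a way that no single machine can detect. For $\lambda>0$ and $y\in[0,1]^2$, define

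$$E_S(y)=\lambda\|y\|^2+\sum_{j=1}^2\Big[(1-y_j)^2H_j(S)+(1-y_j+y_{3-j})^2P_j(S)\Big],$$

$$h(S)=\min_{y\in[0,1]^2}E_S(y).$$

We verify (2) for $h$ by strong convexity, in the spirit of Das and Kempe [2011] and Elenberg *et al.* [2018].

**Lemma 6.** *Let $0<a\le1/2$ and $\lambda\ge2$. For a suitable $t$, the function $h+8ag$ is a hidden instance in $\mathcal F(a,\lambda/(\lambda+2))$. Its gap is at least*

$$\frac{2k/7}{2\lambda+60k/D},\qquad\text{where }D=\frac1a+\sqrt{\frac\mu a}.$$

*Proof.* Clearly $h$ is monotone and $h(\emptyset)=0$.

*Condition (2).* Fix $L$, and let $y^*$ minimize $E_L$. Write $w_v(y)=E_{L\cup v}(y)-E_L(y)$. The map $S\mapsto E_S(y^*)$ is submodular, so

$$h(X\mid L)\le E_{L\cup X}(y^*)-E_L(y^*)\le\sum_{v\in X}w_v(y^*). \tag{8}$$

The function $E_L(y)-\lambda\|y\|^2$ is convex, and $y^*$ minimizes $E_L$ over a convex set. Hence $E_L(y)\ge h(L)+\lambda\|y-y^*\|^2$ on $[0,1]^2$.

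Next, $\sqrt{w_v(y)}$ is the Euclidean norm of the vector with the four entries

$$(1-y_j)\sqrt{H_j(v\mid L)}\quad\text{and}\quad(1-y_j+y_{3-j})\sqrt{P_j(v\mid L)},\qquad j=1,2.$$

Since $g(v\mid L)\le1$, this vector is a $\sqrt2$-Lipschitz function of $y$. By the Cauchy–Schwarz inequality,

$$w_v(y^*)\le\big(\sqrt{w_v(y)}+\sqrt2\,\|y-y^*\|\big)^2\le(1+2/\lambda)\big(w_v(y)+\lambda\|y-y^*\|^2\big).$$

It follows that

$$h(v\mid L)\ge\min_y\big(w_v(y)+\lambda\|y-y^*\|^2\big)\ge\frac\lambda{\lambda+2}\,w_v(y^*).$$

Together with (8), this proves (2) for $h$ with ratio $\lambda/(\lambda+2)$. Adding the monotone submodular function $8ag$ preserves (2).

*Condition (3).* The coefficients of $H_j$ and $P_j$ in $E_S$ are at most 4. So (8) gives $h(v\mid L')\le4g(v\mid L')$ for every $L'$. For $f=h+8ag$ and $L\subseteq L'$, we obtain

$$f(v\mid L')\le(4+8a)\,g(v\mid L')\le8\,g(v\mid L)\le f(v\mid L)/a.$$

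*Property (H1).* Let $S$ lie on one machine of team 1; team 2 is symmetric. Then $H_2(S)=P_2(S)=0$. Because $1-y_1+y_2\ge0$, the function $E_S$ is increasing in $y_2$, and the minimum has $y_2=0$. By Lemma 5(a),

$$h(S)=\min_{y_1\in[0,1]}\big(\lambda y_1^2+(1-y_1)^2\,t(1-q^{|S|})\big).$$

This depends only on $|S|$, and so does $g(S)$.

*Property (H2).* For every $y$, we have $(1-y_1+y_2)^2+(1-y_2+y_1)^2\ge2$. Lemma 5(b) then gives $f(O)\ge2k/7$.

Now let $|S|\le k$ and $S\cap O=\emptyset$. Taking $y=(1,1)$ and using Lemma 5(c),

$$f(S)\le2\lambda+ks/t+8a\min\{k,\ 2t+ks/t\}.$$

For $t=s/a$, this is at most $2\lambda+9ak$. For $t=\sqrt{ks/a}$, it is at most $2\lambda+21\sqrt{aks}\le2\lambda+30k\sqrt{a/\mu}$. Both values satisfy $t\ge s$ and $t>1$. With the better one,

$$f(S)\le2\lambda+30k\min\{a,\sqrt{a/\mu}\}\le2\lambda+60k/D.\qquad\square$$

**Theorem 2.** *There is an absolute constant $c_2>0$ such that, for all $m,k\ge2$ and $0\le\alpha\le\gamma\le1$ with $\gamma>0$, every two-round algorithm has worst-case loss at least $c_2R$ on $\mathcal F(\alpha,\gamma)$.*

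*Proof.* Apply Lemma 4 with $\sigma=\gamma$ to the submodular instance $g$. This gives a loss of at least $\sqrt\mu/(90\gamma)$. Observe that

$$\gamma R=\min\Big\{\gamma/\alpha+\sqrt{\mu\gamma/\alpha},\ \ \sqrt\mu+(1-\gamma)k\Big\}.$$

If $\alpha>\gamma/2$ or $\gamma=1$, then $\gamma R\le4\sqrt\mu$, and we are done.

Otherwise, let $a=\max\{\alpha/\gamma,1/k\}\le1/2$, let $D$ be as in Lemma 6, and let $M=\min\{D,(1-\gamma)k\}$. Then $\gamma R\le\sqrt\mu+M$. (If $a=1/k$, this holds because $D\ge k$.)

Put $\gamma_0=\max\{\gamma,1/2\}$ and $\lambda=2/(1-\gamma_0)$. Then $\lambda/(\lambda+2)=1/(2-\gamma_0)\ge\gamma_0$ and $2\le\lambda\le4/(1-\gamma)$. Lemma 6 gives a hidden instance in $\mathcal F(a,\gamma_0)$ with gap at least

$$\frac{2k/7}{8/(1-\gamma)+60k/D}\ge\frac M{238}.$$

Apply Lemma 4 with $\sigma=\gamma/\gamma_0\le\min\{1,2\gamma\}$, noting that $\sigma a\ge\alpha$. This gives a loss of at least $M/(2856\gamma)$. The larger of our two lower bounds is $\Omega((\sqrt\mu+M)/\gamma)$, which is $\Omega(R)$. $\square$

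**Corollary 1.** *For $m,k\ge2$, the loss of DPOSS-S on $\mathcal F(\alpha,\gamma)$ is within a factor*

$$O\big(\min\{\ln(2+\mu),\ 1/(1-\gamma),\ \gamma/\alpha\}\big)$$

*of the best loss of any two-round algorithm.*

*Proof.* If the first term in $R$ attains the minimum, the second bound of Theorem 1 is $O(R)$. Otherwise, $R=(\sqrt\mu+(1-\gamma)k)/\gamma$. The three bounds of Theorem 1 are then at most $R/(1-\gamma)$, $O(R\gamma/\alpha)$ and $c_1R\ln(2+\mu)$, respectively. Now apply Theorem 2. $\square$

A loss linear in $k$ is unavoidable even for sparse regression. Here the items are random variables of mean 0 and variance 1, and $f(S)$ is the largest squared correlation between a target $z$ and a linear combination of the variables in $S$. If the covariance matrix of the items has smallest eigenvalue at least $\gamma$, then $f$ satisfies (2) [Das and Kempe, 2011].

**Proposition 1.** *Let $m=2$, $k\ge2$ and $0<\gamma<1$. On sparse regression instances whose covariance matrix has smallest eigenvalue at least $\gamma$, every two-round algorithm has worst-case loss at least $(1-\gamma)k/(6\gamma)$.*

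*Proof.* Each machine holds $N$ groups of $s=\lfloor k/2\rfloor$ variables. Take independent standard normal variables $e_v$ for each item $v$, $w_i$ for each machine $i$, and $u_{i,\theta}$ for each group $\theta$ of machine $i$. Choose a uniformly random group $\theta_i$ on each machine, and redefine $u_{1,\theta_1}=-w_2$ and $u_{2,\theta_2}=-w_1$. An item in group $\theta$ of machine $i$, and the target, are

$$v=\sqrt\gamma\,e_v+\sqrt{(1-\gamma)/2}\,(w_i+u_{i,\theta}),\qquad z=n^{-1/2}\sum_ve_v.$$

The covariance matrix of the items is $\gamma I$ plus a positive semidefinite matrix. The joint law of $z$ and the variables of one machine does not depend on $\theta_1,\theta_2$. So the forwarded items meet the union $O$ of the two chosen groups with probability at most $2K/N$.

The variables in $O$ sum to $\sqrt\gamma\sum_{v\in O}e_v$, and hence $f(O)\ge2s/n$. Now let $x$ be a linear combination of variables outside $O$, and let $\beta_i$ be the sum of its coefficients on machine $i$. Then

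$$\operatorname{Cov}(x,z)^2=\frac{\gamma(\beta_1+\beta_2)^2}n,\qquad\operatorname{Var}(x)\ge\frac{1-\gamma}2(\beta_1^2+\beta_2^2)\ge\frac{1-\gamma}4(\beta_1+\beta_2)^2.$$

Every set that avoids $O$ thus has value at most $4\gamma/((1-\gamma)n)$. Letting $N\to\infty$ gives a loss of at least $s(1-\gamma)/(2\gamma)$, and $s\ge k/3$. $\square$

## 6 Conclusion

We have improved the guarantee of DPOSS by adding a greedy sweep and forwarding a few more items. We have also shown that the new guarantee is nearly the best possible for two rounds on arbitrary partitions. It is optimal up to a constant factor whenever $m$ is bounded, $\gamma$ is bounded away from 1, or $\alpha/\gamma$ is bounded away from 0. In the remaining regime, a factor $O(\log(2+\mu))$ separates our bounds. This factor comes from Lemma 2, and we do not know whether it is necessary.

## References

[Assadi and Khanna, 2018] S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. In *SODA*, 2018.

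[Badanidiyuru and Vondrák, 2014] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[Barbosa *et al.*, 2015] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, 2015.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[Elenberg *et al.*, 2017] E. R. Elenberg, A. G. Dimakis, M. Feldman, and A. Karbasi. Streaming weak submodularity: Interpreting neural networks on the fly. In *NIPS*, 2017.

[Elenberg *et al.*, 2018] E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 46(6B), 2018.

[Indyk *et al.*, 2014] P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

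[Jagalur-Mohan and Marzouk, 2021] J. Jagalur-Mohan and Y. Marzouk. Batch greedy maximization of non-submodular functions: Guarantees and applications to experimental design. *Journal of Machine Learning Research*, 22, 2021.

[Khanna *et al.*, 2017] R. Khanna, E. Elenberg, A. Dimakis, S. Negahban, and J. Ghosh. Scalable greedy feature selection via weak submodularity. In *AISTATS*, 2017.

[Mirzasoleiman *et al.*, 2016] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization. *Journal of Machine Learning Research*, 17(238), 2016.

[Qian *et al.*, 2015] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS*, 2015.

[Qian *et al.*, 2018] C. Qian, G. Li, C. Feng, and K. Tang. Distributed Pareto optimization for subset selection. In *IJCAI*, pages 1492–1498, 2018.
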